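# Error Correction Output Codes against Weight-errors: The Exact Threshold and Error Exponent in the Neural Tangent Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Error correction output codes (ECOCs) are used to protect deep neural networks (DNNs) from random errors in their weights. The existing guarantee in the neural tangent kernel (NTK) regime, due to Yu, Jing, Lyu, Wen and Yan, compares a bound on the output perturbation with half the code distance. It gives neither a converse nor an exponential rate. We determine the law of the perturbed output, with two findings. 1) Given the trained network, Gaussian weight-errors of any fixed relative size act as a drift followed by white Gaussian noise. The part of the drift that affects long codes is given by an explicit cross kernel, and the noise has an explicit variance $\nu$. This approximation is non-asymptotic, covers ReLU, and allows every code length $m=o(n)$, where $n$ is the width. 2) A long code corrects the weight-errors if the drifted kernel prediction has a positive margin $\tilde\gamma$, and fails if that margin is negative. In the first case the failure probability is $\exp(-m\tilde\gamma^2/(2\nu)+o(m))$. The range $m=o(n)$ of this formula cannot be enlarged. We also find the exact size of the output perturbation. Examples show that some tasks tolerate arbitrarily large weight-errors, while for every error level there is a task on which no long code helps.

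## 1 Introduction

An ECOC assigns a binary codeword of length $m$ to each class and decodes the network output to the nearest codeword [2]. Such codes have been found to preserve accuracy when the weights are stored on noisy hardware [3]. Yu et al. [1] gave a theoretical account of this effect for wide networks.

Let $x_L$ and $\tilde x_L$ be the outputs of a network of depth $L$ without and with weight-errors of relative size $\sigma$, and let the activation $\phi$ be $B$-Lipschitz. Theorem 1 of [1] states that $\|x_L-\tilde x_L\|/\sqrt m\le\Xi+o(1)$ with probability tending to one. Here $\Xi=\Xi^{(L)}$ solves

$$\chi_0=1,\quad \chi_{l+1}=B\chi_l+B+|\phi(0)|,\qquad \Xi^{(0)}=0,\quad \Xi^{(l+1)}=B\big(\sqrt{1+\sigma^2}\,\Xi^{(l)}+\sigma\chi_l+\sigma\big). \tag{1}$$

Their main result is that the decision is unchanged when

$$\mathrm{dist}/2>U(x_L)+\Xi. \tag{2}$$

In (2), $U(x_L)$ is the distance from $x_L$ to its nearest codeword, and $\mathrm{dist}$ is the distance from that codeword to the others, both divided by $\sqrt m$.

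This leaves three questions. *1) What do weight-errors do to the output of a trained network? 2) Exactly when does a long code correct them? 3) How fast does the failure probability fall with the code length?* A bound on a norm cannot settle these questions. The decoder examines only as many directions as there are classes, and white noise is almost orthogonal to all of them. A drift along the codewords, in contrast, is not reduced by lengthening the code. We separate these two effects and compute both.

**Contributions:**

- For networks that stay as close to initialization as in [1], we replace $\Xi$ by the exact limit, for every Lipschitz activation. For ReLU and small $\sigma$, this lowers the bound from order $\sigma L^2$ to order $\sigma L$ (Proposition 1).
- For networks trained until they fit their codewords, we couple the perturbed output with an explicit Gaussian channel, outside an event of exponentially small probability (Theorem 1).
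- We replace (2) by a condition that is necessary and sufficient apart from ties, and we find the exact error exponent for a typical trained network (Corollary 1).
- We show that, for these fully trained networks, (2) is neither necessary nor sufficient. We also show that the exponent formula can fail whenever $m/n$ has a positive limit (Section 6).

## 2 Related Works

**Error Correction Output Codes** The closest work is [1]. Kumoi et al. [4] obtain two-sided error bounds and a reliability function for ECOCs, assuming that the log-odds of the binary classifiers carry centered Gaussian noise. Our passage from a Gaussian channel to an exponent is the same classical union and pairwise argument. The difference is that we derive the channel from the network, and it turns out not to be centered. Liu et al. [5] certify ECOCs against perturbations of the input. The special role of equidistant codes goes back to James and Hastie [6].

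**Neural Tangent Kernel** For a fixed number of outputs, the description of the clean trained network is due to [7, 8], with non-asymptotic bounds for ReLU in [9]. Concentration of the multi-output kernel at initialization is studied in [10]. Our proofs borrow layerwise kernel concentration from [11], Gaussian conditioning from [9, 12], the counting of neurons near a kink from [13], and the convergence induction from [8]. We apply these tools between copies of a network whose weights differ by as much as their initial size. The Gaussian coupling uses the martingale embedding method of Eldan, Mikulincer and Zhai [14].

**Weight-errors** Li and Saad [15] study weight perturbations of untrained random networks with methods of statistical physics. Sicking et al. [16] give a Gaussian limit for dropout in wide random networks. Approximately Gaussian outputs under weight noise were observed experimentally in [17], and a bias caused by the nonlinearity was observed in [18]. Worst-case margin bounds appear in [19]. We know of no earlier exact decoding threshold or error exponent for trained deep networks under weight-errors.

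## 3 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors, including parameter vectors, and the operator norm for matrices. The standard Gaussian upper tail is $\bar\Phi$.

### 3.1 Error Correction Output Codes (ECOCs)

A codebook for $C\ge2$ classes is a matrix $Z\in\{-1,1\}^{m\times C}$ with distinct columns $Z_c$. The code length $m$ is called $n_L$ in [1]. The decoder is $D(y)=\arg\min_c\|y-Z_c\|$, with ties broken arbitrarily. Define the normalized margin

$$\gamma_c(y)=\frac1{\sqrt m}\min_{j\ne c}\langle u_{cj},y\rangle,\qquad u_{cj}=\frac{Z_c-Z_j}{\|Z_c-Z_j\|}.$$

All codewords have the same norm. Hence $D(y)=c$ if $\gamma_c(y)>0$, and $D(y)\neq c$ if $\gamma_c(y)<0$.

The training inputs are $X_1,\dots,X_N\in\mathbb R^{n_0}$. Their one-hot labels are the columns of $Y\in\{0,1\}^{C\times N}$, so the targets are the columns of $ZY$. The test input is $x$.

### 3.2 Neural Tangent Kernel (NTK)

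The network has $L\ge2$ layers, hidden widths $n\le n_l\le\alpha n$, and $n_L=m$ linear outputs:

$$z_0=\frac{x}{\sqrt{n_0}},\qquad h_l=W_lz_{l-1}+b_l,\qquad z_l=\frac{\phi(h_l)}{\sqrt{n_l}}\ \ (l<L),\qquad f(x;\theta)=h_L .$$

The initial value $\theta_0$ of $\theta=(W_l,b_l)_{l\le L}$ is standard Gaussian. This is the network of [1], whose weights are $w_l=W_l/\sqrt{n_{l-1}}$. With $\Psi_l=\operatorname{diag}\phi'(h_l)$, backpropagation gives the Jacobian $J(x;\theta)$:

$$J\,d\theta=\sum_{l=1}^LM_l^\top(dW_l\,z_{l-1}+db_l),\qquad M_L=I_m,\quad M_l=\Psi_l\Omega_l,\quad \Omega_l=\frac{W_{l+1}^\top M_{l+1}}{\sqrt{n_l}}. \tag{3}$$

Let $P$ be the diagonal operator that multiplies $W_l$ by $\mu_l\in[0,1]$ and $b_l$ by $\mu_l'\in[0,1]$. We train by gradient descent on the squared loss:

$$\theta_{j+1}=\theta_j+\eta P\sum_{i=1}^NJ(X_i;\theta_j)^\top R_je_i,\qquad R_j=ZY-f(X;\theta_j)\in\mathbb R^{m\times N}. \tag{4}$$

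The choice $P=I$ is the NTK parameterization. The choice $\mu_l\propto n_{l-1}/n$, $\mu'_l\propto1/n$ is descent on $(w_l,b_l)$ with a step of order $1/n$, as in the appendix of [1].

We write $\theta_\infty$ for the limit of (4), and set $\theta_\infty=\theta_0$ if there is none. The limiting NTK matrix of the data is $K\in\mathbb R^{N\times N}$. It is written out in (7).

## 4 Theoretical Results

We first treat networks that remain very close to initialization. We then turn to networks trained to convergence, which are the subject of our main result. All proofs are in Section A.1.

### 4.1 Assumptions

**Assumption 1.** *The activation $\phi$ is $B$-Lipschitz.*

**Assumption 2.** *Every input has norm at most $\sqrt{n_0}$.*

**Assumption 3.** *The smallest eigenvalue $\lambda$ of $K$ is positive, and $0<\eta\le1/\|K\|$. We put $\kappa=\max(1,N/\lambda)$.*

**Assumption 4.** *There is a finite set $\mathcal T$ such that $\phi'$ exists and is $B'$-Lipschitz on each component of $\mathbb R\setminus\mathcal T$. On $\mathcal T$, we give $\phi'$ arbitrary values in $[-B,B]$.*

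Apart from the step size condition, Assumptions 1–3 are those of [1]. Assumption 4 holds for ReLU, leaky ReLU, GELU, tanh and the sigmoid. It is weaker than the Lipschitz condition on $\phi'$ in the theorem of [8] used in [1]. We do not assume that the initial gradient is bounded.

The letter $A$ denotes constants that depend only on $L,\alpha,\phi$ and the error level $\sigma$ below. In particular, they do not depend on $n_0,N,C,m$ or the code.

### 4.2 Weight-error Model

Let $\zeta$ be a standard Gaussian parameter vector independent of $\theta_0$. Let $S$ multiply $W_l$ by $s_l\in[0,\sigma]$ and $b_l$ by $s'_l\in[0,\sigma]$. The clean and perturbed outputs are

$$x_L=f(x;\theta_\infty),\qquad \tilde x_L=f(x;\theta_\infty+S\zeta).$$

This includes the model of [1, Section 4.3.1]. The variances used in the proof of their Theorem 1 correspond to $S=\sigma I$. We never require $\sigma$ to be small.

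We compare two copies of the network at a time. A *configuration* $(x^1,x^2,r)$ consists of two inputs and a $2\times2$ covariance matrix $r$ with diagonal entries at most one. Copy $a\in\{1,2\}$ has input $x^a$ and parameters $\theta^a=\theta_0+S\zeta^a$. The coordinate pairs of $(\zeta^1,\zeta^2)$ are i.i.d. $\mathcal N(0,r)$ and independent of $\theta_0$.

Starting from $q_0^{ab}=\langle x^a,x^b\rangle/n_0$, define

$$\Lambda_l^{ab}=(1+r_{ab}s_l^2)\,q_{l-1}^{ab}+1+r_{ab}s_l'^2,\qquad q_l^{ab}=\mathbb E\,\phi(g^a)\phi(g^b),\qquad \dot q_l=\mathbb E\,\phi'(g^1)\phi'(g^2), \tag{5}$$

where $(g^1,g^2)\sim\mathcal N(0,\Lambda_l)$. The *cross tangent kernel* is

$$\Theta_P(x^1,x^2,r)=\sum_{l=1}^L(\mu_lq^{12}_{l-1}+\mu_l')\prod_{j=l}^{L-1}(1+r_{12}s_{j+1}^2)\,\dot q_j . \tag{6}$$

The value $r=0$ gives two clean copies. The value $\tilde r=\operatorname{diag}(1,0)$ gives one perturbed and one clean copy, and $r=I$ gives two independently perturbed copies. Set

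$$K_{ij}=\Theta_P(X_i,X_j,0),\qquad k_i=\Theta_P(x,X_i,0),\qquad \tilde k_i=\Theta_P(x,X_i,\tilde r). \tag{7}$$

Decoding will be governed by

$$p=YK^{-1}k,\qquad \tilde p=YK^{-1}\tilde k,\qquad \nu=(\Lambda_L^{11}-\Lambda_L^{12})(x,x,I). \tag{8}$$

Here $p\in\mathbb R^C$ is the usual vector of NTK class scores, and we call $\tilde p$ the *drifted scores*. None of the quantities in (8) depends on the code.

### 4.3 Exact Perturbation near Initialization

**Lemma 1** (Hidden layer outputs)**.** *Let Assumptions 1 and 2 hold, fix a configuration, and let $1\le t\le n$. With probability at least $1-Ae^{-t}$, the following hold for all hidden layers $l$.*

1. *$|\langle z_l^a,z_l^b\rangle-q_l^{ab}|\le A\sqrt{t/n}$ for all $a,b$.*
2. *Adding any $\Delta$ with $\|\Delta\|\le\sqrt n$ to $\theta^a$ changes $h_l^a$ by at most $A\|\Delta\|$ and $z_l^a$ by at most $A\|\Delta\|/\sqrt n$.*

**Proposition 1.** *Let Assumptions 1 and 2 hold, and put $\Xi_0^2=(\Lambda_L^{11}+\Lambda_L^{22}-2\Lambda_L^{12})(x,x,\tilde r)$. Let $1\le t\le\min(m,n)$ and $\rho\le\sqrt n$. With probability at least $1-Ae^{-t}$, every $\theta$ with $\|\theta-\theta_0\|\le\rho$ satisfies*

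$$\left|\frac{\|f(x;\theta+S\zeta)-f(x;\theta)\|}{\sqrt m}-\Xi_0\right|\le A\left((t/n)^{1/4}+\sqrt{t/m}+\frac{\rho}{\sqrt{\min(m,n)}}\right).$$

*Moreover $B\,\Xi_0\le\Xi$. If $B=1$ and $\phi(0)=0$, then*

$$\Xi_0\le\sigma(1+\sigma^2)^{(L-1)/2}\sqrt{L(L+3)/2},\qquad\text{whereas}\qquad \Xi\ge\sigma L(L+3)/2 .$$

The factor $B$ in the comparison arises because (1) also charges a factor $B$ to the output layer.

**Remark 1.** Training enters the proof in [1] only through a displacement bound. In our coordinates it reads $\rho=O(R)$, where $R$ is their assumed bound on the initial gradient. For bounded $R$, Proposition 1 therefore gives the exact value of the quantity bounded in their Theorem 1.

However, a displacement $\rho=o(\sqrt{\min(m,n)})$ moves the outputs by only $o(\sqrt m)$; see (14). This is too little to fit the codewords. Under the squared loss $R$ has order $\sqrt m$, and then the prefactor in [1, eq. (38)] does not tend to one. Fully trained networks need a separate analysis.

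### 4.4 Exact Guarantee for Robustness with ECOCs

The next lemma says that the tangent kernel between two copies is nearly a multiple of the identity on the whole output space.

**Lemma 2** (Cross tangent kernel)**.** *Let Assumptions 1, 2 and 4 hold, fix a configuration, and let $t\ge1$ and $\sqrt{(m+t)/n}\le\epsilon\le1$. With probability at least $1-Ae^{-t}$, for all $\Delta^1,\Delta^2$ of norm at most $\epsilon\sqrt n$, the matrices $J^a=J(x^a;\theta^a+\Delta^a)$ satisfy*

$$\|J^a\|\le A,\qquad \big\|J^1PJ^{2\top}-\Theta_P(x^1,x^2,r)I_m\big\|\le A\epsilon^{1/4}.$$

To record the effect of the initialization, let $(G_1,\dots,G_N,G,\bar G)$ be a centered Gaussian vector. Its first $N+1$ entries are attached to the inputs $X_1,\dots,X_N,x$ and have covariances $\Lambda_L^{12}(\cdot,\cdot,0)$. Their covariances with $\bar G$ are $\Lambda^{12}_L(x,\cdot,\tilde r)$, and $\operatorname{Var}\bar G=\Lambda_L^{12}(x,x,I)$. Let $V$ be the $2\times2$ covariance matrix of

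$$\big(G-k^\top K^{-1}G_{1:N},\ \ \bar G-\tilde k^\top K^{-1}G_{1:N}\big).$$

**Theorem 1** (Perturbation law)**.** *Let Assumptions 1–4 hold. There is a constant $A$ with the following property. Suppose that $t\ge\log n$ and*

$$\delta_t:=A\kappa^3\Big(\frac{m+t}{n}\Big)^{1/16}\le1 .$$

*On an extension of the probability space there are random vectors $\xi,\bar\xi,\Gamma\in\mathbb R^m$ such that:*

- *$(\xi,\bar\xi)$ is a function of $\theta_0$, and its coordinate pairs are i.i.d. $\mathcal N(0,V)$;*
- *$\Gamma\sim\mathcal N(0,I_m)$ is independent of $\theta_0$, and hence of the trained network;*
- *with probability at least $1-AN^2e^{-t}$, gradient descent converges to zero loss and*

$$\|x_L-Zp-\xi\|\le\delta_t\sqrt{m+t},\qquad \|\tilde x_L-Z\tilde p-\bar\xi-\sqrt\nu\,\Gamma\|\le\delta_t\sqrt{m+t}. \tag{9}$$

**Remark 2.** All output bits share the same perturbed hidden layers, yet the noise that reaches them is white to the accuracy (9). Its variance does not depend on the training data. The data enter the decision through the drift $Z(\tilde p-p)$, whose norm grows like $\sqrt m$ when the code is repeated. When $m=o(n)$, we can take $t\gg m$ and still have an error $o(\sqrt m)$ in (9). The coupling therefore resolves events whose probability is exponentially small in $m$.

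Fix a class $c$ and write

$$\gamma=\gamma_c(Zp),\qquad\tilde\gamma=\gamma_c(Z\tilde p),\qquad P_e=\Pr\big(D(\tilde x_L)\ne D(x_L)\mid\theta_0\big),$$

$$\Xi_*^2=\frac{\|Z(p-\tilde p)\|^2}{m}+V_{11}+V_{22}-2V_{12}+\nu .$$

Thus $P_e$ is the failure probability of one trained network over the weight-errors alone.

In the *long-code regime*, $m\to\infty$ and $m/n\to0$, with $L,\alpha,\phi,\sigma$, the data and $x$ fixed. The code, $P$ and $S$ may vary, provided that $\kappa$ stays bounded and $\gamma,\tilde\gamma,\nu,\Xi_*$ converge. We use the same symbols for their limits.

**Corollary 1** (Main result)**.** *Let Assumptions 1–4 hold.*

*(a) Let $t$ be as in Theorem 1, let $0<\beta<1$, and put*

$$\delta=\delta_t\sqrt{1+t/m}+\sqrt{2\max(V_{11},V_{22})\log(4C/\beta)/m}.$$

*Suppose that $\nu>0$ and $\gamma>\delta$. With probability at least $1-\beta-AN^2e^{-t/2}$ over the initialization, $D(x_L)=c$ and*

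$$\bar\Phi\Big(\sqrt{\tfrac m\nu}\,(\tilde\gamma+\delta)\Big)-e^{-t/2}\ \le\ P_e\ \le\ (C-1)\,\bar\Phi\Big(\sqrt{\tfrac m\nu}\,(\tilde\gamma-\delta)\Big)+e^{-t/2}. \tag{10}$$

*(b) In the long-code regime, $\|x_L-\tilde x_L\|/\sqrt m\to\Xi_*$ in probability.*

*(c) In the long-code regime with $\nu>0$ and $\gamma>0$, the following limits hold in probability:*

$$-\frac1m\log P_e\to\frac{\tilde\gamma^2}{2\nu}\quad\text{if }\tilde\gamma>0,\qquad\qquad P_e\to1\quad\text{if }\tilde\gamma<0 . \tag{11}$$

**Remark 3.** Apart from ties, a long code corrects the weight-errors exactly when $Zp$ and $Z\tilde p$ decode to the same class. The white noise affects only the exponent, however large its variance is.

If $\phi'$ is Lipschitz on $\mathbb R$, the continuity argument in the proof of Lemma 1 also applies to $\dot q_l$. For $\sigma\le1$ it gives $\|\tilde k-k\|_\infty\le A\sigma^2$, with $A$ independent of $\sigma$. Hence

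$$|\gamma-\tilde\gamma|\le\|p-\tilde p\|_1\le A\kappa\sigma^2 .$$

The loss of margin is thus quadratic in the error level, whereas $\Xi$ is linear in it.

## 5 ECOC Constructions

Corollary 1 makes $\gamma_c(Z\tilde p)$ the objective of code design. When only a lower bound on the gap between the two largest scores is known, classical coding arguments [6, 20] identify the best codes.

**Proposition 2.** *Let $y\in\mathbb R^C$ and $\operatorname{gap}_c(y)=y_c-\max_{j\ne c}y_j$.*

1. *If all pairs of codewords have Hamming distance $d_H$, then*
$$\gamma_c(Zy)=\sqrt{d_H/m}\,\operatorname{gap}_c(y),\qquad \frac{d_H}{m}\le\frac{2\lfloor C^2/4\rfloor}{C(C-1)} .$$
*The bound is attained when the rows of $Z$ list every sign pattern with $\lfloor C/2\rfloor$ plus signs equally often.*
2. *If the code is not equidistant, then for every $g>0$ there are $c$ and $y$ with $\operatorname{gap}_c(y)=g$ and $\gamma_c(Zy)<0$.*

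Consider equidistant codes for which $d_H/m$ has a positive limit, and suppose that $p$ and $\tilde p$ both have a positive gap at $c$. Then (11) becomes

$$P_e=\exp\Big(-(1+o(1))\,\frac{d_H\,\operatorname{gap}_c(\tilde p)^2}{2\nu}\Big). \tag{12}$$

All such codes have the same threshold, and their reliability is set by the *unnormalized* distance $d_H$. A repeated $\pm1$ one-hot code has $d_H=2m/C$, while Hadamard codewords have $d_H=m/2$. At equal length, the Hadamard exponent is therefore $C/4$ times as large.

Formula (12) agrees qualitatively with [1, Table 1], where longer repetition codes are more robust although their normalized distance is unchanged.

## 6 Examples

The three examples below are verified in Section A.2. The first two use ReLU, $P=I$ and $S=\sigma I$, in the long-code regime with $d_H/m$ tending to a positive limit.

**Example 1: arbitrarily large errors can be corrected** Take one training input $X_i=\sqrt{n_0}\,e_i$ per class, an equidistant code, and $x=X_c$. Then $\tilde\gamma>0$ for every depth and every $\sigma>0$, so $P_e$ decays exponentially. Condition (2) already fails for $\sigma\ge2/(L(L+3))$.

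**Example 2: arbitrarily small errors can defeat long codes** Take $L=2$, $n_0=1$, training inputs $-d,0,d$ with labels $1,2,1$, and $x=0$. For every $\sigma>0$ and all sufficiently small $d$, we have $P_e\to1$.

With antipodal codewords, $U(x_L)=0$ and $\mathrm{dist}=2$, so (2) holds for small $\sigma$. In that case also $\Xi_*>1>\Xi$. Thus the conclusions of Theorem 1 and Corollary 1 of [1] do not extend from bounded initial gradients to networks that fit their codewords.

**Example 3: the range $m=o(n)$ is optimal** There is a two-layer linear network with $\gamma=\tilde\gamma=1$ and $\nu=\sigma^2$ for which $m/n\to\varrho\in(0,\infty)$ implies

$$-\frac1m\log P_e\to\frac1{2\sigma^2(1+\varrho)}\quad\text{in probability}.$$

This is strictly below the value in (11) for every $\varrho>0$.

## 7 Conclusion

In a wide trained network, Gaussian weight-errors shift the class scores from $p$ to $\tilde p$ and add white noise to the output bits. A long ECOC removes the noise at an exponential rate that we have computed exactly, and it leaves the shift intact. This gives a sharp criterion for correction and the exact size of the output perturbation, for all long codes of length sublinear in the width.

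## A Supplementary Material

### A.1 Proofs for Theoretical Results

We use the following standard facts, in which $\mathsf G$ is a standard Gaussian matrix.

**(F1)** [21] If $U_1,U_2$ are deterministic with ranks at most $d_1,d_2$, then with probability at least $1-e^{-t}$,
$$\|U_1\mathsf GU_2\|\le\|U_1\|\|U_2\|\big(\sqrt{d_1}+\sqrt{d_2}+\sqrt{2t}\big).$$

**(F2)** If $\mathsf G$ is $n'\times d$ and $\Psi$ is deterministic and diagonal, then with probability at least $1-2e^{-t}$,
$$\|\mathsf G^\top\Psi\mathsf G-\operatorname{tr}(\Psi)I_d\|\le A\|\Psi\|\big(\sqrt{n'(d+t)}+d+t\big).$$
This is Bernstein's inequality combined with a $1/4$-net of the sphere of size $9^d$ [21].

**(F3)** [22] For Lipschitz $\phi$ and a centered Gaussian pair with fixed positive variances, $\mathbb E\phi(g^1)\phi(g^2)$ is a $C^1$ function of the covariance, with derivative $\mathbb E\phi'(g^1)\phi'(g^2)$. The Hermite expansion shows that this holds up to correlation $\pm1$.

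**(F4)** [23] Positive semidefinite matrices satisfy $\|U_1^{1/2}-U_2^{1/2}\|\le\|U_1-U_2\|^{1/2}$.

**(F5)** [24, 25] Let $(\zeta_\tau)$ be a standard Brownian motion, and let $F$ be locally Lipschitz with polynomially bounded gradient. The Clark–Ocone formula states that
$$F(\zeta_1)-\mathbb EF(\zeta_1)=\int_0^1\mathbb E[\nabla F(\zeta_1)\mid\zeta_\tau]\,d\zeta_\tau .$$
A continuous local martingale $\mathcal M$ started at zero satisfies $\Pr(\mathcal M_1\ge y,\ \langle\mathcal M\rangle_1\le v)\le e^{-y^2/(2v)}$ for $y,v>0$.

Under Assumption 4, the chain rule holds along every segment:

$$f(x;\theta')-f(x;\theta)=\int_0^1J\big(x;\theta+s(\theta'-\theta)\big)(\theta'-\theta)\,ds. \tag{13}$$

Indeed, each preactivation $h(s)$ is Lipschitz in $s$. For almost every $s$, either $h(s)\notin\mathcal T$ or $h'(s)=0$. In both cases $(\phi\circ h)'=\phi'(h)h'$.

#### A.1.1 Proof of Lemma 1

Given the layers below $l$, the pairs $(h^1_{l,i},h^2_{l,i})$ are i.i.d. $\mathcal N(0,\hat\Lambda_l)$. Here $\hat\Lambda_l$ is defined by (5) with $\langle z^a_{l-1},z^b_{l-1}\rangle$ in place of $q^{ab}_{l-1}$.

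Suppose that part 1 holds at layer $l-1$, as it does exactly at layer $0$. Then $\|\hat\Lambda_l-\Lambda_l\|\le A\sqrt{t/n}$, and both matrices have diagonal entries in $[1,A]$. On such matrices, the two standard deviations and the correlation are Lipschitz functions of the entries. The expectation $\mathbb E\phi(g^a)\phi(g^b)$ is Lipschitz in the standard deviations by Assumption 1, and in the correlation by (F3).

Hence the conditional mean of $\langle z_l^a,z_l^b\rangle$ is within $A\sqrt{t/n}$ of $q_l^{ab}$. This inner product is an average of $n_l$ conditionally i.i.d. variables with subexponential norm at most $A$. Since $t\le n$, Bernstein's inequality gives part 1 at layer $l$.

For part 2, we may assume by (F1) that $\|W_l^a\|\le A\sqrt n$ for $2\le l<L$. Drop the index $a$ and mark the displaced quantities by primes. Then $z_0'=z_0$, and

$$\|h_l'-h_l\|\le\|\Delta\|(\|z'_{l-1}\|+1)+\|W_l(z'_{l-1}-z_{l-1})\|,\qquad \|z_l'-z_l\|\le B\|h'_l-h_l\|/\sqrt n .$$

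Since $\|z_l\|\le A$ and $\|\Delta\|\le\sqrt n$, induction on $l$ proves part 2. □

#### A.1.2 Proof of Proposition 1

Apply Lemma 1 to $(x,x,\tilde r)$. Given the hidden layers, $f(x;\theta_0+S\zeta)-f(x;\theta_0)$ has law $\mathcal N(0,\hat\Xi^2I_m)$, where $|\hat\Xi^2-\Xi_0^2|\le A\sqrt{t/n}$. Hence $|\hat\Xi-\Xi_0|\le A(t/n)^{1/4}$. Concentration of the Gaussian norm proves the first claim at $\theta=\theta_0$.

By (F1), $\|W_L^a\|\le A(\sqrt n+\sqrt m)$. Part 2 of Lemma 1 then gives

$$\|f(x;\theta^a+\Delta)-f(x;\theta^a)\|\le A\rho\big(1+\sqrt{m/n}\big)\qquad\text{for }\|\Delta\|\le\rho . \tag{14}$$

This extends the claim to the whole ball.

For the comparison with $\Xi$, put $d_l^2=q_l^{11}+q_l^{22}-2q_l^{12}$, so that $d_0=0$. By (5),

$$v_l^2:=\Lambda_l^{11}+\Lambda_l^{22}-2\Lambda_l^{12}\le d_{l-1}^2+\sigma^2(q_{l-1}^{11}+1),\qquad d_l\le Bv_l,\qquad v_L=\Xi_0 .$$

Induction gives $\sqrt{q_l^{22}}\le\chi_l$, and therefore $\sqrt{q_l^{11}}\le\chi_l+d_l$. The triangle inequality in $\mathbb R^3$ yields

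$$v_{l+1}\le\sqrt{1+\sigma^2}\,d_l+\sigma\chi_l+\sigma .$$

Comparison with (1) shows that $Bv_l\le\Xi^{(l)}$ for all $l$.

Now let $B=1$ and $\phi(0)=0$. Then $\chi_l=l+1$, so $\Xi\ge\sigma\sum_{l=0}^{L-1}(l+2)=\sigma L(L+3)/2$. Also $q_l^{11}\le(1+\sigma^2)(q^{11}_{l-1}+1)$, which gives $q_l^{11}+1\le(1+\sigma^2)^l(l+2)$. Inserting this into $\Xi_0^2\le\sigma^2\sum_{l=0}^{L-1}(q_l^{11}+1)$ completes the proof. □

#### A.1.3 Proof of Lemma 2

Note that $m+t\le n$. We use a bounded number of events, each of which fails with probability at most $Ae^{-t}$. They include the event of Lemma 1 and the bounds $\|W_l^a\|\le A\sqrt n$ for $2\le l\le L$. Until Step 4, all quantities are evaluated at $\Delta^1=\Delta^2=0$.

**Step 1: the activation derivatives.** For every $d>0$, Assumption 4 gives

$$|\phi'(u)-\phi'(v)|\le B'd+2B\,\mathbf 1\{|u-v|>d\ \text{ or }\ \operatorname{dist}(u,\mathcal T)\le d\}. \tag{15}$$

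By (F4), Gaussian pairs with covariances $\Lambda_l$ and $\hat\Lambda_l$ can be coupled at mean square distance at most $A\epsilon$. Their marginal densities are bounded by one, since the variances are at least one.

Apply (15) with $d=\epsilon^{1/3}$, together with Chebyshev's inequality. The conditional mean of $\phi'(h^1_{l,i})\phi'(h^2_{l,i})$ is then within $A\epsilon^{1/3}$ of $\dot q_l$. Hoeffding's inequality, applied given the lower layers, yields

$$\Big|\frac{\operatorname{tr}(\Psi_l^1\Psi_l^2)}{n_l}-\dot q_l\Big|\le A\epsilon^{1/3},\qquad \#\{i:\operatorname{dist}(h^a_{l,i},\mathcal T)\le\epsilon^{2/3}\}\le A\epsilon^{2/3}n . \tag{16}$$

**Step 2: decoupling the backward pass.** For $2\le l\le L$, choose an $n_{l-1}\times2$ matrix $Q_l$ with orthonormal columns whose span contains $z^1_{l-1}$ and $z^2_{l-1}$. Make the choice a measurable function of these two vectors. Let $(\check W_l^1,\check W_l^2)$ be a fresh independent copy of $(W_l^1,W_l^2)$, and set

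$$\hat W_l^a=W_l^a(I-Q_lQ_l^\top)+\check W_l^aQ_lQ_l^\top .$$

Let $\mathcal G$ be generated by the first-layer weights, all biases, and all products $W_l^aQ_l$. By induction on $l$, both forward passes and all the $Q_l$ are $\mathcal G$-measurable.

The stacked matrix formed by $W_l^1$ and $W_l^2$ has i.i.d. centered Gaussian columns. So, given all variables of the lower layers, the pairs $(W_l^aQ_l)_a$ and $(\hat W_l^a)_a$ are independent, and their laws do not depend on the conditioning. It follows that the pairs $(\hat W_l^1,\hat W_l^2)$ are independent of one another and of $\mathcal G$, and have the same laws as $(W_l^1,W_l^2)$.

Drop the index $a$ for the rest of this step. Define $\hat M_l$ and $\hat\Omega_l$ by (3), using $\hat W_l$ and the original $\Psi_l$. By (F1), the matrices $M_l,\Omega_l,\hat M_l,\hat\Omega_l$ all have norm at most $A$.

Write $W_l-\hat W_l=\Upsilon_lQ_l^\top$, where $\Upsilon_l=W_lQ_l-\hat W_lQ_l$. The matrix $\Upsilon_l$ is determined by $\mathcal G$ and $\hat W_l$, and (F1) gives $\|\Upsilon_l\|\le A\sqrt{n_l+t}$. We claim that

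$$\|\Upsilon_l^\top\hat M_l\|\le A\sqrt{m+t}\le A\epsilon\sqrt n .$$

For $l=L$ this is the bound just stated. For $l<L$ we have

$$\Upsilon_l^\top\hat M_l=(\Upsilon_l^\top\Psi_l)\,\hat W_{l+1}^\top\,\hat M_{l+1}/\sqrt{n_l}.$$

The middle factor is independent of the outer factors, whose ranks are at most $2$ and $m$. The claim therefore follows from (F1). Finally,

$$\Omega_l-\hat\Omega_l=\frac{W_{l+1}^\top(M_{l+1}-\hat M_{l+1})+Q_{l+1}\Upsilon_{l+1}^\top\hat M_{l+1}}{\sqrt{n_l}} .$$

Downward induction gives

$$\|\Omega_l-\hat\Omega_l\|+\|M_l-\hat M_l\|\le A\epsilon . \tag{17}$$

**Step 3: two estimates for the backward pass.** Fix $l<L$, and condition on $\mathcal G$ and on all $\hat W_j^a$ with $j>l+1$. Let the columns of $O$ be an orthonormal basis for the span of the columns of $\hat M^1_{l+1}$ and $\hat M^2_{l+1}$. There are at most $2m$ of them.

The matrix $(\hat W_{l+1}^{1\top}O,\ \hat W_{l+1}^{2\top}O)$ has i.i.d. Gaussian rows, with covariance blocks $(1+r_{ab}s_{l+1}^2)I$. Write it as a standard Gaussian matrix times the square root of this covariance. Apply (F2) with $\Psi=\Psi_l^1\Psi_l^2$ and take the off-diagonal block. This gives

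$$\Big\|\hat M_l^{1\top}\hat M_l^2-(1+r_{12}s_{l+1}^2)\frac{\operatorname{tr}(\Psi^1_l\Psi^2_l)}{n_l}\,\hat M_{l+1}^{1\top}\hat M_{l+1}^2\Big\|\le A\epsilon .$$

With (16), (17) and downward induction, we obtain

$$\Big\|M_l^{1\top}M_l^2-\prod_{j=l}^{L-1}(1+r_{12}s_{j+1}^2)\dot q_j\ I_m\Big\|\le A\epsilon^{1/3}. \tag{18}$$

Next let $A_2\ge1$ be a constant, to be fixed in Step 4, and put $d=\min(n_l,\lceil A_2\epsilon^{2/3}n\rceil)$. For a set $\mathcal I$ of $d$ neurons, let $\Pi_{\mathcal I}$ be the coordinate projection. There are at most $(en_l/d)^d$ such sets.

Under the same conditioning, apply (F1) to each $\Pi_{\mathcal I}\hat\Omega_l^a$, with $t+d\log(en_l/d)$ in place of $t$. A union bound and (17) give

$$\max_{|\mathcal I|\le d}\|\Pi_{\mathcal I}\Omega_l^a\|\le A\Big(\epsilon+\epsilon^{1/3}\sqrt{\log(e/\epsilon)}\Big)\le A\epsilon^{1/4}. \tag{19}$$

**Step 4: uniformity over the ball.** This step is deterministic. Add any $\Delta$ with $\|\Delta\|\le\epsilon\sqrt n$ to one of the copies, and mark the new quantities by primes. Lemma 1 gives $\|h_l'-h_l\|\le A\epsilon\sqrt n$ and $\|z_l'-z_l\|\le A\epsilon$.

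At most $A\epsilon^{2/3}n$ coordinates of $h_l$ therefore move by more than $\epsilon^{2/3}$. Let $\mathcal I$ consist of these coordinates and those counted in (16). Then $|\mathcal I|\le A_2\epsilon^{2/3}n$ for a suitable $A_2$, which does not depend on Step 3. By (15) and (19),

$$\|(\Psi_l'-\Psi_l)\Omega_l\|\le B'\epsilon^{2/3}\|\Omega_l\|+2B\|\Pi_{\mathcal I}\Omega_l\|\le A\epsilon^{1/4}.$$

We also have

$$M_l'-M_l=(\Psi_l'-\Psi_l)\Omega_l+\Psi_l'\,\frac{W_{l+1}'^\top(M'_{l+1}-M_{l+1})+(W'_{l+1}-W_{l+1})^\top M_{l+1}}{\sqrt{n_l}} .$$

Downward induction gives $\|M_l'-M_l\|\le A\epsilon^{1/4}$. In particular $\|J^a\|\le A$. By (3),

$$J^1PJ^{2\top}=\sum_{l=1}^L\big(\mu_l\langle z'^1_{l-1},z'^2_{l-1}\rangle+\mu_l'\big)(M_l'^1)^\top M_l'^2 .$$

Lemma 1 and (18) now identify this matrix with $\Theta_PI_m$ up to an error $A\epsilon^{1/4}$. □

#### A.1.4 Proof of Theorem 1

Put $\epsilon_0=\sqrt{(m+t)/n}$, $\mathbf a=K^{-1}k$ and $\tilde{\mathbf a}=K^{-1}\tilde k$. The entries of $k$ and $\tilde k$ are bounded by $A$. So $\mathbf a$ and $\tilde{\mathbf a}$ have Euclidean norm at most $A\sqrt N/\lambda$ and $\ell_1$ norm at most $A\kappa$.

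By taking the constant in $\delta_t$ large, we may assume that $\kappa^3\epsilon_0^{1/8}$ is as small as needed.

**Step 1: the effect of training on the perturbed network.** By Lemma 1 and (F1) for the last layer, $\|R_0\|_F\le A\sqrt{N(m+t)}$ with probability at least $1-ANe^{-t}$.

Let $\epsilon=A_1\kappa\epsilon_0$, where $A_1\ge1$ is chosen below. Apply Lemma 2 to all configurations $(X_i,X_{i'},0)$, $(x,X_i,0)$ and $(x,X_i,\tilde r)$, taking $\zeta^1=\zeta$ in the last. The total failure probability is at most $AN^2e^{-t}$. Write $\omega=A\epsilon^{1/4}$ for the error in that lemma. Our smallness assumption ensures that $\epsilon\le1$ and $N\omega\le\lambda/2$.

We claim that for all $j$,

$$\|\theta_j-\theta_0\|\le\epsilon\sqrt n,\qquad\|R_j\|_F\le(1-\eta\lambda/2)^j\|R_0\|_F . \tag{20}$$

Suppose that this holds up to step $j$, and put $\ell=2\|R_0\|_F/\lambda$. Then $\eta\sum_{j'\le j}\|R_{j'}\|_F\le\ell$, so (4) gives

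$$\|\theta_{j+1}-\theta_0\|\le A\sqrt N\,\ell\le A\kappa\sqrt{m+t}.$$

The last constant does not depend on $A_1$, because the bound on $\|J\|$ in Lemma 2 does not depend on $\epsilon$. Choose $A_1$ at least this large. The segment from $\theta_j$ to $\theta_{j+1}$ then lies in the ball. By (4), (13) and Lemma 2,

$$R_{j+1}=R_j(I-\eta K)-\eta E_j,\qquad\|E_j\|_F\le N\omega\|R_j\|_F . \tag{21}$$

Since $\|I-\eta K\|\le1-\eta\lambda$, this proves (20). The steps are summable, so $\theta_j$ converges, and its limit has zero loss.

Let $\bar R=\eta\sum_jR_j$. Summing (21) gives $\|R_0-\bar RK\|_F\le N\omega\ell$.

Now apply (13) along the translated path $\theta_j+S\zeta$. The Jacobian along this path belongs to the perturbed copy, while the steps (4) use the clean copy. Lemma 2 for the configurations $(x,X_i,\tilde r)$ therefore gives

$$\|\tilde x_L-f(x;\theta_0+S\zeta)-\bar R\tilde k\|\le\omega\sqrt N\,\ell .$$

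Since $\bar R\tilde k=\bar RK\tilde{\mathbf a}$, the last two estimates yield

$$\big\|\tilde x_L-Z\tilde p-\big(f(x;\theta_0+S\zeta)-f(X;\theta_0)\tilde{\mathbf a}\big)\big\|\le A\kappa^2\omega\sqrt{m+t}\le A\kappa^{9/4}\epsilon_0^{1/4}\sqrt{m+t}. \tag{22}$$

The same argument without the translation bounds $x_L-Zp-(f(x;\theta_0)-f(X;\theta_0)\mathbf a)$ by the same quantity.

**Step 2: passing to conditional expectations.** Suppose that a random variable $\mathcal R\ge0$ satisfies $\mathbb E\mathcal R^2\le A$ and $\Pr(\mathcal R>w)\le Ae^{-4t}$, where $w\ge1/n$. For any $\sigma$-field $\mathcal F$, Jensen's inequality, Cauchy–Schwarz and $t\ge\log n$ give

$$\mathbb E\big(\mathbb E[\mathcal R\mid\mathcal F]-w\big)_+\le\mathbb E[\mathcal R\mathbf 1_{\mathcal R>w}]\le Ae^{-2t}\le Awe^{-t}. \tag{23}$$

We apply this to the errors in Lemmas 1 and 2, at zero displacement and with $4t$ in place of $t$. The moment condition holds for the following reason. The norms $\|z_l\|$ and $\|J\|$ are bounded by a fixed polynomial in $\|h_1\|/\sqrt n$ and in $\|W_j\|/\sqrt n$, $\|b_j\|/\sqrt n$ for $j\ge2$. Since $m\le n$, these variables have bounded moments of every fixed order.

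**Step 3: the noise is white given the initialization.** Realize $\zeta$ as the endpoint of a standard Brownian motion $(\zeta_\tau)_{\tau\le1}$ independent of $\theta_0$. Let $\mathcal F_\tau$ be generated by $\theta_0$ and the path up to time $\tau$. Put

$$\bar f=\mathbb E[f(x;\theta_0+S\zeta)\mid\theta_0].$$

For each fixed $\theta_0$, (13) and Fubini's theorem show that $\zeta\mapsto f(x;\theta_0+S\zeta)$ has gradient $JS$ almost everywhere. By (F5),

$$f(x;\theta_0+S\zeta)-\bar f=\int_0^1H_\tau\,d\zeta_\tau,\qquad H_\tau=\mathbb E\big[J(x;\theta_0+S\zeta)S\mid\mathcal F_\tau\big]. \tag{24}$$

Continue the Brownian motion from time $\tau$ in two conditionally independent ways. The two endpoints form the configuration $(x,x,r(\tau))$, where $r(\tau)$ has diagonal entries $1$ and off-diagonal entries $\tau$. If $J^1,J^2$ are the corresponding Jacobians, conditional independence gives

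$$H_\tau H_\tau^\top=\mathbb E\big[J^1S^2J^{2\top}\mid\mathcal F_\tau\big].$$

Let $\vartheta_\tau=\Theta_{S^2}(x,x,r(\tau))$, which is (6) with $\mu_l=s_l^2$ and $\mu_l'=s_l'^2$. Apply Lemma 2 with $4t$ in place of $t$, with $\epsilon=2\epsilon_0$, and with $S^2/\max(1,\sigma^2)$ in place of $P$. Then (23) holds for $\mathcal R=\|J^1S^2J^{2\top}-\vartheta_\tau I_m\|$ and $w=A\epsilon_0^{1/4}$, uniformly in $\tau$. Integrating over $\tau$ and using Markov's inequality, we get

$$\Pr\Big(\int_0^1\|H_\tau H_\tau^\top-\vartheta_\tau I_m\|\,d\tau>2w\Big)\le Ae^{-t}. \tag{25}$$

We next show that $\vartheta_\tau\ge0$ and $\int_0^1\vartheta_\tau\,d\tau=\nu$. A Gaussian pair with equal variances and nonnegative covariance is i.i.d. given a common Gaussian component. By induction, all $q_l^{12}$ and $\dot q_l$ in this configuration are therefore nonnegative, and so is $\vartheta_\tau$.

The diagonal of $\Lambda_l$ does not depend on $\tau$. Hence (5) and (F3) give

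$$\partial_\tau\Lambda_l^{12}=s_l^2q_{l-1}^{12}+s_l'^2+(1+\tau s_l^2)\,\dot q_{l-1}\,\partial_\tau\Lambda_{l-1}^{12},$$

where the last term is absent for $l=1$. Unrolling this recursion gives $\partial_\tau\Lambda_L^{12}=\vartheta_\tau$. At $\tau=1$ the two copies coincide, so $\Lambda_L^{12}=\Lambda_L^{11}$ there. Thus the integral of $\vartheta_\tau$ equals $\nu$.

Write $H_\tau=(H_\tau H_\tau^\top)^{1/2}O_\tau$ with $O_\tau O_\tau^\top=I_m$, choosing $O_\tau$ as a Borel function of $H_\tau$. This is possible because there are at least $m$ parameters. By Lévy's characterization, $\mathsf B_\tau=\int_0^\tau O_s\,d\zeta_s$ is an $m$-dimensional $(\mathcal F_\tau)$-Brownian motion. In particular, it is independent of $\theta_0$.

Define $\Gamma$ by $\sqrt\nu\,\Gamma=\int_0^1\sqrt{\vartheta_\tau}\,d\mathsf B_\tau$, or by $\Gamma=\mathsf B_1$ if $\nu=0$. It is standard Gaussian and independent of $\theta_0$. By (24),

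$$f(x;\theta_0+S\zeta)-\bar f-\sqrt\nu\,\Gamma=\int_0^1\big((H_\tau H_\tau^\top)^{1/2}-\sqrt{\vartheta_\tau}\,I_m\big)\,d\mathsf B_\tau .$$

By (F4), the inner product of this martingale with any unit vector has quadratic variation at most the integral in (25). Apply the tail bound in (F5) on a $1/2$-net of the sphere of size $5^m$, with $v=2w$ and $y^2=4w(m\log5+t)$. With probability at least $1-Ae^{-t}$, we obtain

$$\|f(x;\theta_0+S\zeta)-\bar f-\sqrt\nu\,\Gamma\|\le A\epsilon_0^{1/8}\sqrt{m+t}. \tag{26}$$

**Step 4: the initialization terms.** In this step $W_L,b_L$ and the clean features are those of $\theta_0$. Let

$$\bar z=\mathbb E[z_{L-1}(x;\theta_0+S\zeta)\mid\theta_0].$$

This vector depends only on the hidden layers of $\theta_0$. The errors in the last layer are centered and independent of the others, so $\bar f=W_L\bar z+b_L$.

The inner product of $\bar z$ with a clean feature vector is the conditional mean of $\langle z^1_{L-1},z^2_{L-1}\rangle$ in a configuration with $r=\tilde r$. Likewise, $\|\bar z\|^2$ is that conditional mean in the configuration $(x,x,I)$.

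Consider the vectors

$$\mathbf v_i=(z_{L-1}(X_i),1),\qquad \mathbf v=(z_{L-1}(x),1),\qquad \bar{\mathbf v}=(\bar z,1).$$

By Lemma 1, (23) and Markov's inequality, their Gram matrix is entrywise within $A\epsilon_0$ of the covariance prescribed for $(G_1,\dots,G_N,G,\bar G)$, with probability at least $1-AN^2e^{-t}$. Letting $n\to\infty$ with the inputs and the factors $s_l,s_l'$ fixed also shows that this prescribed matrix is positive semidefinite.

Let $\mathbf U$ have the two columns $\mathbf v-\sum_i\mathbf a_i\mathbf v_i$ and $\bar{\mathbf v}-\sum_i\tilde{\mathbf a}_i\mathbf v_i$, and put $\hat V=\mathbf U^\top\mathbf U$. On the event above, $\|\hat V-V\|\le A\kappa^2\epsilon_0$.

Write $\mathbf U=O\hat V^{1/2}$, where $O$ has orthonormal columns and is a measurable function of the hidden layers. Then $\mathsf G=(W_L,b_L)O$ is a standard Gaussian $m\times2$ matrix determined by $\theta_0$, and

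$$\big(f(x;\theta_0)-f(X;\theta_0)\mathbf a,\ \ \bar f-f(X;\theta_0)\tilde{\mathbf a}\big)=\mathsf G\hat V^{1/2}.$$

Set $(\xi,\bar\xi)=\mathsf GV^{1/2}$. By (F1) and (F4), outside a further event of probability $e^{-t}$,

$$\|\mathsf G(\hat V^{1/2}-V^{1/2})\|\le A\kappa\epsilon_0^{1/2}\sqrt{m+t}. \tag{27}$$

Each error in (22), (26) and (27) is at most $A\kappa^3\epsilon_0^{1/8}\sqrt{m+t}$. Adding them proves (9). □

#### A.1.5 Proof of Corollary 1

(a) By Markov's inequality, outside a set of initializations of probability $AN^2e^{-t/2}$, the event (9) has conditional probability at least $1-e^{-t/2}$. Its first inequality depends only on $\theta_0$, so it holds for all such initializations.

Outside a further set of probability $\beta$, a Gaussian union bound gives, for all $j\ne c$,

$$\max\big(|\langle u_{cj},\xi\rangle|,|\langle u_{cj},\bar\xi\rangle|\big)\le\sqrt{2\max(V_{11},V_{22})\log(4C/\beta)} .$$

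Fix an initialization outside both sets. Then $\gamma_c(x_L)\ge\gamma-\delta>0$, so $D(x_L)=c$. On the event (9), for every $j\neq c$,

$$\Big|\frac{\langle u_{cj},\tilde x_L\rangle}{\sqrt m}-\frac{\langle u_{cj},Z\tilde p\rangle}{\sqrt m}-\sqrt{\frac\nu m}\,\langle u_{cj},\Gamma\rangle\Big|\le\delta .$$

Each $\langle u_{cj},\Gamma\rangle$ is standard Gaussian given $\theta_0$. A wrong decision requires $\sqrt{\nu/m}\,\langle u_{cj},\Gamma\rangle\le-(\tilde\gamma-\delta)$ for some $j$. Conversely, a wrong decision is forced if $\sqrt{\nu/m}\,\langle u_{cj},\Gamma\rangle<-(\tilde\gamma+\delta)$ for the index $j$ attaining $\tilde\gamma$. These two implications give (10).

(b) Take $t=\max(\log n,\ m(n/m)^{1/10})$. Then $t/m\to\infty$, and

$$\delta_t\sqrt{1+t/m}\le A\kappa^3\Big((m/n)^{1/160}+n^{-1/16}(\log n)^{9/16}\Big)\to0 .$$

By (9), $x_L-\tilde x_L$ differs from $Z(p-\tilde p)+\xi-\bar\xi-\sqrt\nu\,\Gamma$ by $o(\sqrt m)$ in probability. The random part has i.i.d. centered Gaussian coordinates of bounded variance $V_{11}+V_{22}-2V_{12}+\nu$. Chebyshev's inequality for the squared norm gives the limit $\Xi_*$.

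(c) Use the same $t$ and take $\beta=1/m$. Then $\delta\to0$, and $e^{-t/2}$ is eventually smaller than $e^{-ym}$ for every fixed $y$. Both limits follow from (10), because $\log\bar\Phi(y)\sim-y^2/2$ as $y\to\infty$ and $\bar\Phi(y)\to1$ as $y\to-\infty$. □

#### A.1.6 Proof of Proposition 2

For an equidistant code, $Z^\top Z=2d_HI+(m-2d_H)\mathbf 1\mathbf 1^\top$ and $\|Z_c-Z_j\|=2\sqrt{d_H}$. Hence $\langle u_{cj},Zy\rangle=\sqrt{d_H}\,(y_c-y_j)$.

Each row of $Z$ separates at most $\lfloor C^2/4\rfloor$ pairs of classes. This gives Plotkin's bound $\binom C2d_H\le m\lfloor C^2/4\rfloor$. The stated code is equidistant by symmetry, and each of its rows attains the maximum.

If the code is not equidistant, two pairs of classes that share an index have different distances. So there are distinct $c,j,i$ with $\langle Z_c-Z_j,Z_i\rangle<0$. For $s>0$, the vector $y=s(e_c+e_j+e_i)+ge_c$ has gap $g$, and

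$$\langle Z_c-Z_j,Zy\rangle=s\langle Z_c-Z_j,Z_i\rangle+g\langle Z_c-Z_j,Z_c\rangle .$$

This is negative for large $s$. □

### A.2 Details of the Examples

In Examples 1 and 2, we have $\nu=\int_0^1\vartheta_\tau\,d\tau\ge s_L'^2=\sigma^2>0$.

**Example 1** For ReLU with fixed variances, $q_l^{12}$ and $\dot q_l$ are positive and increasing in $\Lambda_l^{12}\ge0$. So, for inputs of fixed norm and $r\in\{0,\tilde r\}$, the kernel (6) is positive and strictly increasing in $q_0^{12}\ge0$. By symmetry,

$$K=y_1I+y_2\mathbf 1\mathbf 1^\top,\qquad \tilde k=y_3e_c+y_4\mathbf 1,\qquad\text{with all }y_i>0 .$$

Thus $p=e_c$, and $\tilde p$ equals $(y_3/y_1)e_c$ plus a multiple of $\mathbf 1$. Proposition 2 gives $\gamma,\tilde\gamma>0$. The claim about (2) follows from $\mathrm{dist}\le2$ and $\Xi\ge\sigma L(L+3)/2$.

**Example 2** When $r_{12}=0$, the arc-cosine formulas for ReLU turn (6) into

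$$\Theta_I=1+\frac{\sqrt{\det\Lambda_1}+2(\pi-\psi)\Lambda_1^{12}}{2\pi},\qquad\cos\psi=\frac{\Lambda_1^{12}}{\sqrt{\Lambda_1^{11}\Lambda_1^{22}}} .$$

For clean inputs $u,v\in[-d,d]$, we have $\det\Lambda_1=(u-v)^2$ and $\psi=|\arctan u-\arctan v|$. With $d'=d/(2\pi)$, this gives

$$K_{ij}=2-d'|i-j|+O(d^2),\qquad i,j\in\{1,2,3\}.$$

The matrix $(|i-j|)$ is negative definite on $\mathbf 1^\perp$. Hence $K$ is positive definite for small $d$.

For the perturbed input $0$ and a clean input $v$, the matrix $\Lambda_1$ has diagonal $(1+\sigma^2,1+v^2)$ and off-diagonal entry $1$. Since $\sigma>0$, the kernel is a smooth function of $v^2$ near zero. Therefore $\tilde k=k_\sigma\mathbf 1+O(d^2)$, where $k_\sigma>1$ does not depend on $d$.

By symmetry, $K^{-1}\tilde k=(y_1,y_2,y_1)$. The first two rows of the linear system read

$$(4-2d')y_1+(2-d')y_2=k_\sigma,\qquad (4-2d')y_1+2y_2=k_\sigma,$$

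each up to an error $O(d^2)(1+|y_1|+|y_2|)$. Subtracting gives $|y_2|=O(d)(1+|y_1|)$. The second equation then shows that $y_1\to k_\sigma/4$ and $y_2\to0$ as $d\to0$.

So $\tilde p\to(k_\sigma/2,0)$, whereas $p=(0,1)$. Every code with two classes is equidistant. For $c=2$ and any fixed small $d$, we thus have $\tilde\gamma<0<\gamma$, and Corollary 1 gives $P_e\to1$. For antipodal codewords, $\gamma=1$ and $\Xi_*\ge\gamma-\tilde\gamma>1$.

**Example 3** Take $\phi(h)=h$, $L=2$, $n_0=1$ and $n_1=n$. Use the inputs $X_1=1$ and $X_2=-1$, with codewords $Z_1=\mathbf 1$ and $Z_2=-\mathbf 1$, and let $x=1$. Let $\mu_2=1$ and $s_1'=\sigma$, and set all other factors of $P$ and $S$ to zero. Then $K=2I$, $p=\tilde p=e_1$, $\gamma=\tilde\gamma=1$ and $\nu=\sigma^2$.

The feature matrix $F=(z_1(X_1),z_1(X_2))$ satisfies $F^\top F\to2I$ in probability. With probability tending to one, gradient descent therefore fits the targets and converges to the output weights $W_2+R_0(F^\top F)^{-1}F^\top$.

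Put $u=\mathbf 1/\sqrt m$ and

$$w=W_2^\top u+F(F^\top F)^{-1}R_0^\top u .$$

We have $R_0^\top u=\sqrt m\,(1,-1)^\top+O_P(1)$ and $F^\top W_2^\top u=O_P(1)$. Hence $\|w\|^2=(n+m)(1+o_P(1))$.

Given $\theta_0$, the decision statistic $\langle u,\tilde x_L\rangle$ has exactly the law $\mathcal N(\sqrt m,\ \sigma^2\|w\|^2/n)$. Therefore

$$P_e=\bar\Phi\Big(\frac{\sqrt{mn}}{\sigma\|w\|}\Big),$$

which gives the stated exponent.

### A.3 Limitation

Theorem 1 concerns fully connected networks of fixed depth, the squared loss, and Gaussian weight-errors. The powers in $\delta_t$ are not optimized, and the widths they require are far larger than those used in practice. The tie $\tilde\gamma=0$ is not decided. When $m$ is proportional to $n$, we determine the exponent only in Example 3. We report no experiments.
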